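# A Short Proof of Determinism for Fixpoint Computation over Weak Partial Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** An abstract interpreter solves a system of equations by iteration with widening, and its answer can depend on the order of evaluation. Kim, Venet, and Thakur gave a concurrent algorithm driven by a weak partial order (WPO), and argued by structural induction that its answer is independent of the schedule. This paper gives a shorter proof that never decomposes the WPO. The counters of the algorithm encode a down-closed set of finished elements, and two steps that are available together commute. For a widening that stabilizes on arbitrary sequences, it follows that all executions terminate in the same post-fixpoint. Stated with sets, this holds for every WPO. Stated with counters, it requires every scheduling constraint that leaves a component to start at that component's exit. The original statement leaves this condition implicit and is false without it, but every WPO meets it once redundant constraints are deleted. We also show that the result agrees with Bourdoncle's recursive strategy on any weak topological order with the same heads and components.

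## 1 Introduction

Static analyzers based on abstract interpretation [Cousot and Cousot 1977] obtain program invariants by approximating the least solution of a system of equations. They use a widening operator to make the iteration terminate. Widening need not be monotone, so two orders of evaluation can produce different invariants. A parallel analyzer must therefore take care that its output does not depend on thread timing.

Bourdoncle [1993] derives a sequential order of evaluation from a *weak topological order* (WTO) of the dependency graph. Kim, Venet, and Thakur [2020a], cited below as KVT, relax the WTO to a *weak partial order* (WPO) and schedule the equations concurrently, using one counter per element. Their main theorem [KVT, Theorem 5.6] says that, for monotone equations, all executions compute the same approximation of the least fixpoint.

Their proof, the only one we know of, is a structural induction with two base cases and two inductive cases. It rests on (i) two theorems that decompose a WPO into smaller WPOs; (ii) a theorem that places each cycle in a maximal component; and (iii) a theorem that a component is stable when its head is [KVT, Theorems 4.10, 4.11, 4.14, 5.5]. Each inductive case also identifies part of an execution with an execution for a smaller, partially applied equation system. Termination is treated separately, through feedback edge sets [KVT, Theorems 4.7, 5.3].

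This paper replaces that development with an invariant and a swap of adjacent steps. We record which elements are currently *done*. The elements that may run next are the minimal ones among the rest, so they are pairwise incomparable. Two of the WPO axioms then show that their steps commute. A classical exchange argument, in the tradition of Newman [1942] and Keller [1975], finishes the proof; we give it in full. The proof uses no lemma of KVT and does not use the nesting of components. Monotonicity is needed only to compare the result with the least fixpoint.

The statement needs one correction. The WPO axioms restrict only the order that the scheduling constraints generate, whereas the counters see individual constraints. A redundant constraint that leaves a component from an element other than its exit, which we call a *bypass*, can make the algorithm nondeterministic (Example 5.2). The WPOs that KVT construct have no bypasses, and deleting the bypasses of any WPO changes neither its order nor its components.

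This paper makes the following contributions, for widenings as defined in §3:

- For every WPO, we prove that iteration with done sets terminates in a post-fixpoint that is independent of the schedule (§4).
- For every WPO without bypasses, we prove that the counters implement this iteration exactly, which gives the determinism theorem (§5).
- We prove that the result depends on the WPO only through its heads and components. It therefore equals Bourdoncle's result for any WTO that has the same ones (§6).

§2 illustrates the idea and §3 fixes the definitions. §7 discusses earlier work and §8 concludes.

## 2 Overview

***A small WPO.*** Consider the graph with edges $1\to2$, $2\to3$, $3\to2$, $1\to4$, $4\to3$, and $2\to5$. Its loop $\{2,3\}$ can be entered at either vertex. A WPO for this graph makes $2$ the head of the loop and adds an exit $x$, at which the loop is tested for stability. The scheduling constraints are
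$$1\rightsquigarrow2\rightsquigarrow3\rightsquigarrow x\rightsquigarrow5,\qquad 1\rightsquigarrow4\rightsquigarrow3 .$$

***Done sets.*** An element that is not done may fire once everything before it is done. It then becomes done, unless it is an exit whose test fails. In that case its whole component, here $\{2,3,x\}$, has to be done again. If the test fails once, a possible run is the following.

| Element fired | Done set afterwards | Ready afterwards | Counter of $3$ |
|---|---|---|---|
| $1$ | $\{1\}$ | $2,4$ | 0 |
| $2$ | $\{1,2\}$ | $4$ | 1 |
| $4$ | $\{1,2,4\}$ | $3$ | 2 |
| $3$ | $\{1,2,3,4\}$ | $x$ | 0 |
| $x$ (fails) | $\{1,4\}$ | $2$ | 1 |
| $2$ | $\{1,2,4\}$ | $3$ | 2 |
| $3$ | $\{1,2,3,4\}$ | $x$ | 0 |
| $x$ (passes) | $\{1,2,3,4,x\}$ | $5$ | 0 |
| $5$ | all | none | 0 |

***Swaps and counters.*** The only choice in this run is between $2$ and $4$. Neither reads the value of the other, so both orders lead to the same state. The last column shows the counter that the algorithm of KVT keeps for element $3$. While $3$ is not done, this counter is the number of its done predecessors. The proof consists in showing that these two observations hold in general.

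## 3 Mathematical Preliminaries

A subset $D$ of a partial order is *down-closed* if $u\preceq w\in D$ implies $u\in D$.

***Equation systems.*** Fix a finite directed graph $G(V,\to)$ and a complete lattice $(\mathcal A,\sqsubseteq)$. A *value map* is a function $\sigma:V\to\mathcal A$. Each vertex $v$ has a function $F_v:\mathcal A^V\to\mathcal A$ that depends only on the values $\sigma(u)$ with $u\to v$. The map $\sigma$ is a *post-fixpoint* if $F_v(\sigma)\sqsubseteq\sigma(v)$ for all $v$.

We use Tarski's theorem [1955]: if every $F_v$ is monotone, then $F=(F_v)_{v\in V}$ has a least fixpoint $\operatorname{lfp}F$, and it lies below every post-fixpoint.

***Widening.*** Following Cousot and Cousot [1977], a *widening* is a binary operator $\nabla$ on $\mathcal A$ with two properties. First, $a\mathbin\nabla b$ is an upper bound of $a$ and $b$. Second, every sequence of the form $a_{i+1}=a_i\mathbin\nabla b_i$, with arbitrary $a_0$ and $b_i$, is eventually constant.

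We fix a widening and an initial value map $\sigma_0$. KVT take $\sigma_0$ to be $\top$ at the entry and $\bot$ elsewhere, but any choice will do.

**Definition 3.1.** A *weak partial order* for $G$ consists of:

- a finite set $X$ of *exits*, disjoint from $V$; the members of $S=V\cup X$ are called *elements*;
- an acyclic relation $\rightsquigarrow$ on $S$, the *scheduling constraints*, whose reflexive transitive closure is written $\preceq$;
- for each exit $x$, a *head* $h_x\in V$ with $h_x\prec x$, where distinct exits have distinct heads.

The *component* of $x$ is $C_x=\{u\in S\mid h_x\preceq u\preceq x\}$. The following must hold.

- **H4.** Any two components are disjoint or nested.
- **H5.** If $u\in C_x$, $u\preceq w$, and $w\notin C_x$, then $x\prec w$.
- **W5.** If $u\to v$, then either $u\prec v$, or there is an exit $x$ with $v=h_x$ and $u\in C_x$. ■

This unfolds Definitions 4.1 and 4.3 of KVT and keeps their labels. Their H5 concludes "$x\prec w$ or $w\preceq x$", and the second alternative says exactly that $w\in C_x$. Acyclicity also excludes a constraint $e\rightsquigarrow e$, which would make $e$ wait for itself. Condition H4 will not be used before §6.

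**Definition 3.2.** To *evaluate* an element $e$ is to do the following.

- If $e$ is a vertex and not a head, set $\sigma(e):=F_e(\sigma)$.
- If $e$ is a head, set $\sigma(e):=\sigma(e)\mathbin\nabla F_e(\sigma)$.
- If $e$ is an exit with head $h$, leave $\sigma$ unchanged. The exit *passes* if $F_h(\sigma)\sqsubseteq\sigma(h)$, and *fails* otherwise. ■

## 4 Characterization of Iteration by Done Sets

This section describes the iteration without counters and proves it deterministic. The WPO is arbitrary.

**Definition 4.1.** A *state* is a pair $(D,\sigma)$ of a *done set* $D\subseteq S$ and a value map. An element is *ready* if it is minimal in $S\setminus D$. To *fire* a ready element $e$, evaluate it and replace $D$ by
$$\begin{cases}D\setminus C_e&\text{if $e$ is an exit that fails,}\\ D\cup\{e\}&\text{otherwise.}\end{cases}$$
A *run* is a sequence of elements fired in turn from $(\emptyset,\sigma_0)$. It is *maximal* if it is infinite or ends with nothing ready. ■

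By definition, distinct ready elements are incomparable, and nothing is ready exactly when $D=S$.

An evaluation writes at most the value of its own element. The first lemma locates what it reads. A *non-head* is an exit or a vertex that is not a head.

**Lemma 4.2.** *Evaluating $e$ reads only values of elements comparable with $e$. If $e$ is a non-head, it reads only values of elements strictly below $e$.*

*Proof.* For a vertex that is not a head, this is W5. An exit $x$ and its head $h$ both read the values of $h$ and of the vertices $u$ with $u\to h$. By W5, each of these vertices is below $h$ or in $C_x$. It is therefore comparable with $h$ and strictly below $x$. □

Call a non-head vertex $v$ *satisfied* if $\sigma(v)=F_v(\sigma)$, and call an exit *satisfied* if it would pass. The next lemma is the invariant of the iteration.

**Lemma 4.3.** *After every finite run, $D$ is down-closed and every non-head in $D$ is satisfied.*

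*Proof.* Both claims hold for $D=\emptyset$. Assume them, and fire a ready element $e$, so that $e\notin D$.

Adding a ready element keeps $D$ down-closed. So does removing $C_e$: if some $w\in D\setminus C_e$ were above an element of $C_e$, then H5 would give $e\prec w$, and hence $e\in D$.

By Lemma 4.2, whether a non-head $d\in D$ is satisfied depends only on the values of elements $u\preceq d$. These elements lie in $D$, so $e$ does not change their values. Finally, if $e$ is a non-head that enters $D$, then it is satisfied: an exit has just passed, and a vertex has just been assigned $F_e(\sigma)$, which does not depend on $\sigma(e)$. □

The following lemma shows that a choice between two ready elements has no lasting effect.

**Lemma 4.4.** *Let $a\ne b$ be ready in the same state. Then each is still ready after the other fires, and firing $a,b$ gives the same state as firing $b,a$.*

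*Proof.* The elements $a$ and $b$ are incomparable. If $a$ is an exit, then $b\notin C_a$, because $b\not\preceq a$. By H5, no element below $b$ is in $C_a$ either, because $a\not\prec b$. So, whether or not $a$ is an exit, firing it removes nothing below $b$ from $D$, and $b$ stays ready. The same holds with $a$ and $b$ exchanged.

By Lemma 4.2, neither element reads a value that the other writes. Both orders therefore produce the same values and the same test outcomes. Each firing either adds its own element to $D$ or removes a component that does not contain the other element, so the updates of $D$ also commute. □

We can now prove termination, determinism, and soundness together.

**Theorem 4.5.** *For every WPO, all maximal runs are finite, are rearrangements of one another, and end in the same state $(S,\sigma^*)$. The map $\sigma^*$ is a post-fixpoint.*

*Proof.* [*One maximal run is finite.*] Just after an exit $x$ fails, its head $h$ is ready: $h$ has left $D$, while the elements strictly below $h$ were in $D$ and are not in $C_x$. So there is a maximal run $\rho$ in which every failing exit is followed at once by its head. Each such firing of a head $h$ changes $\sigma(h)$, because $F_h(\sigma)\not\sqsubseteq\sigma(h)$ and $F_h(\sigma)\sqsubseteq\sigma(h)\mathbin\nabla F_h(\sigma)$.

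The successive values of a head have the form $a_{i+1}=a_i\mathbin\nabla b_i$, so they change finitely often. Hence $\rho$ contains finitely many failures. Every other firing enlarges $D$, so $\rho$ is finite. It ends in a state $(S,\sigma^*)$.

[*All maximal runs agree with it.*] We show by induction on length that every finite run $\alpha$ extends to a run $\alpha\beta$ that rearranges $\rho$ and ends in $(S,\sigma^*)$. For empty $\alpha$, take $\beta=\rho$.

Given such a run $\alpha\beta$, let $b$ be ready after $\alpha$. By Lemma 4.4, $b$ stays ready along $\beta$ until it fires. It must fire, because nothing is ready at the end. Write $\beta=\beta_1b\beta_2$, where $b$ does not occur in $\beta_1$. Lemma 4.4 lets us swap $b$ with the elements of $\beta_1$, from last to first, without changing the final state. This gives the required extension $\alpha b\beta_1\beta_2$ of $\alpha b$.

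Thus no run is longer than $\rho$. A maximal run has no proper extension, so it rearranges $\rho$ and ends in $(S,\sigma^*)$.

[*The result is a post-fixpoint.*] At the end $D=S$, so every non-head is satisfied by Lemma 4.3. This gives $F_v(\sigma^*)=\sigma^*(v)$ for each non-head vertex $v$. Applied to the exits, it gives $F_h(\sigma^*)\sqsubseteq\sigma^*(h)$ for each head $h$. □

Only the first part of the proof uses a property of $\nabla$. For an arbitrary binary operator, the conclusion holds as soon as one maximal run is finite.

## 5 Determinism of the Concurrent Fixpoint Algorithm

This section shows that the algorithm of KVT is Definition 4.1 with $D$ stored in counters.

### 5.1 Counters

Let $\operatorname{pred}(e)=\{u\mid u\rightsquigarrow e\}$. If this set is empty, we instead put $\operatorname{pred}(e)=\{\circ\}$, where $\circ\notin S$ stands for a start signal sent once. This makes explicit a convention visible in the traces of KVT (their Examples 5.1 and 5.2). Without it, an element with no predecessor would be enabled forever.

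The algorithm [KVT, Figure 3] keeps a value map $\sigma$ and a counter $N(e)$ for each element. Initially $\sigma=\sigma_0$, and $N(e)$ is $1$ if $\operatorname{pred}(e)=\{\circ\}$ and $0$ otherwise. An element $e$ is *enabled* if $N(e)=|\operatorname{pred}(e)|$. A *step* picks an enabled element $e$, sets $N(e):=0$, evaluates $e$, and then updates the counters:

- If $e$ is a vertex or an exit that passes, it increments $N(w)$ for each $e\rightsquigarrow w$ (rules NonExit and CompStabilized).
- If $e$ is an exit that fails, it resets $N(u):=|\operatorname{pred}(u)\setminus C_e|$ for each $u\in C_e$ (rule CompNotStabilized).

An *execution* is a sequence of steps from the initial configuration. It is *maximal* if it is infinite or ends with nothing enabled.

**Definition 5.1.** A constraint $u\rightsquigarrow w$ is a *bypass* if there is an exit $x$ with $u\in C_x\setminus\{x\}$ and $w\notin C_x$. ■

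For a bypass, H5 gives $u\prec x\prec w$. A finite order is generated by its covering pairs, that is, the pairs $u\prec w$ with nothing strictly between them. Each covering pair is a constraint, and none is a bypass. Deleting all bypasses therefore leaves a WPO with the same order, components, and runs.

KVT check H5 for their construction by observing that constraints leave a component only from its exit [KVT, proof of Theorem 6.3], so their WPOs need no such deletion. The axioms alone do allow bypasses, and the next example shows that they must be excluded.

**Example 5.2.** Let $\mathcal A=\{0,1,2\}$ with the usual order and $\nabla=\max$. Take the monotone system
$$F_r=2,\qquad F_h=\min(\sigma(r),\,\sigma(u)+1),\qquad F_u=\sigma(h),\qquad F_w=\sigma(u),$$
with initial value $2$ at the entry $r$ and $0$ elsewhere. The constraints $r\rightsquigarrow h\rightsquigarrow u\rightsquigarrow x\rightsquigarrow w$ and $h\rightsquigarrow w$, with $h_x=h$, form a WPO in which $h\rightsquigarrow w$ is a bypass.

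After the steps $r,h,u,x,h$, in which $x$ fails, we have $\sigma(h)=2$, $\sigma(u)=1$, and $N(w)=2$. Both $u$ and $w$ are enabled. The continuation $u,w,x$ halts with $\sigma(w)=2$. The continuation $w,u,x$ halts with $\sigma(w)=1$. ■

Without bypasses, the counters behave as intended.

**Lemma 5.3.** *For a WPO without bypasses, the executions are exactly the runs, and they produce the same value maps.*

*Proof.* We follow an execution and a run side by side, maintaining
$$N(e)=\begin{cases}0&\text{if }e\in D,\\ |\operatorname{pred}(e)\cap(D\cup\{\circ\})|&\text{if }e\notin D.\end{cases}\tag{1}$$
This holds initially. Given (1), an element is enabled exactly when it is outside $D$ and all its predecessors in $S$ are in $D$. Since $D$ is down-closed, this means that it is ready. A step and a firing perform the same evaluation, so it remains to check that they preserve (1).

Suppose $e$ enters $D$. Its counter becomes $0$. Its successors lie outside $D$, because $D$ was down-closed, and each gains one done predecessor and one increment.

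Suppose an exit $x$ fails. Every predecessor in $S$ of an element $u\in C_x$ is strictly below $x$, so it was in $D$. Exactly those outside $C_x$ remain in $D$, which matches the new value of $N(u)$. An element outside $C_x$ has no predecessor in $C_x$ except possibly $x$, since there are no bypasses. As $x$ is not in $D$ before or after the firing, neither side of (1) changes for such an element. □

The determinism theorem [KVT, Theorem 5.6] follows.

**Theorem 5.4.** *For a WPO without bypasses, every execution of the concurrent algorithm is finite, and all maximal executions end with the same post-fixpoint $\sigma^*$. If every $F_v$ is monotone, then $\operatorname{lfp}F\sqsubseteq\sigma^*$.*

*Proof.* Combine Lemma 5.3, Theorem 4.5, and Tarski's theorem. □

### 5.2 Overlapping Steps

Theorem 5.4 treats each step as indivisible. The same lemmas show that it suffices for the counter operations to be atomic, as KVT assume. Split a step at $e$ into three phases:

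1. an atomic *claim*, which checks that $e$ is enabled and sets $N(e):=0$;
2. the evaluation of $e$, as finitely many separate reads followed by at most one write;
3. an atomic *signal*, which performs the increments or the reset.

**Theorem 5.5.** *For a WPO without bypasses, every maximal interleaving of these phases is finite and ends with $\sigma^*$.*

*Proof.* Call an element *active* between its claim and its signal. We maintain three assertions:

- The elements signalled so far form a run, ending in some state $(D,\sigma)$.
- Every active element is ready in that state.
- Memory holds $\sigma$ and the counters (1), except that an active element has counter $0$ and may have overwritten its own value.

An element being claimed has a positive counter, so it is inactive, and it is ready by (1). Active elements are pairwise incomparable. By Lemma 4.2, while $e$ is active no other element writes a value that $e$ reads. So $e$ computes what it would compute if fired at the moment of its signal.

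That signal touches only counters of elements comparable with $e$, hence none belonging to another active element. It restores (1) for the inactive elements as in Lemma 5.3. The other active elements stay ready by Lemma 4.4. Thus the assertions are preserved.

Runs are finite, so the interleaving is finite. At its end nothing is active or ready, and Theorem 4.5 applies. □

The increments of a signal may also be delivered one at a time, provided resets remain atomic. To see this, date the signal by its first increment. A counter $N(w)$ then lags behind (1) by the number of undelivered increments. When a lag begins, $w$ is neither done nor active, and it cannot be claimed until the lag ends. Meanwhile no exit of a component containing $w$ is active, so $N(w)$ is not reset. The lag therefore only postpones claims.

## 6 Connection to Bourdoncle's Strategy

Call $\sigma^*$ the *result* of the WPO. The next theorem shows that the order affects the result only through the components it defines.

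**Theorem 6.1.** *Two WPOs for $G$ with the same exits $x$, heads $h_x$, and components $C_x$ have the same result.*

*Proof.* Let their orders be $\prec_1$ and $\prec_2$, and take the intersection of these as a new set of constraints. The component of $x$ in the new order is $C_x\cap C_x=C_x$, so H4 holds. Conditions H5 and W5 hold in both orders with the same components, so they hold in the intersection. We have a third WPO.

An element that is ready in either given WPO is ready in the third, and firing it has the same effect. So a maximal run of either is a run of the third that ends with $D=S$. By Theorem 4.5, all such runs end with the same value map. □

A *WTO* [Bourdoncle 1993] is a well-parenthesized listing of $V$ in which each opening parenthesis is followed by a vertex. That vertex is the *head* of the *component* that the parenthesis opens. For each edge $u\to v$, either $u$ precedes $v$, or $v$ is the head of a component containing $u$.

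We use the *recursive strategy* in the form that KVT compare with, which has the widening and the stability test of Definition 3.2. Starting from $\sigma_0$, it evaluates the listing from left to right. At the end of a component with head $h$, it returns to $h$ unless $F_h(\sigma)\sqsubseteq\sigma(h)$.

**Corollary 6.2.** *Suppose a WPO and a WTO for $G$ have the same heads, and the component of each head contains the same vertices in both. Then the recursive strategy computes the result of the WPO.*

*Proof.* Following KVT, read each closing parenthesis as an exit. The WTO becomes a totally ordered WPO: H4 is well-parenthesization, H5 holds in any total order, and W5 is the condition on edges. Its done sets are prefixes, its only ready element is the next symbol, and a failing exit returns to its head. Its unique maximal run is thus the recursive strategy.

Identify exits that have the same head. In any WPO, $y\in C_x$ if and only if $h_y\in C_x$. Indeed, by H4, the component $C_y$ is disjoint from $C_x$, contained in it, or strictly contains it. In the last case the two components have different heads and different exits, so $C_x$ contains neither $h_y$ nor $y$. Hence the components of the two WPOs agree on exits as well as on vertices, and Theorem 6.1 applies. □

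KVT build their WPO and Bourdoncle's WTO from one depth-first forest, and show that the two have the same heads and components [KVT, Theorem 6.7 and §7]. For that pair, Corollary 6.2 and Lemma 5.3 give their Theorem 7.9, that the parallel and sequential results coincide. We do not reprove the correctness of those graph constructions, and none of the theorems above depends on it.

## 7 Related Work

WPOs, the concurrent algorithm, and the determinism theorem are due to Kim, Venet, and Thakur [2020a]. So are the observation that H5 keeps intermediate values from escaping a component and the reading of a WTO as a totally ordered WPO. Their later paper [2020b] reduces the memory used by the sequential strategy. The recursive strategy, and the idea of testing a component only at its head, are due to Bourdoncle [1993]. Monniaux [2005] describes an earlier parallel abstract interpreter.

Deriving determinism from the commutation of single steps is a classical method. It goes back to Newman [1942] and, for parallel programs, to Karp and Miller [1969]. Keller [1975] proved that deterministic, commutative, and persistent transition systems are confluent. Lemma 4.4 establishes his last two hypotheses, using Bernstein's [1966] condition on reads and writes. The second part of the proof of Theorem 4.5 is the standard exchange argument for such systems. Results of the same kind are known for chip-firing [Björner et al. 1991] and asynchronous automata [Gács 2001]. In program analysis, Kincaid and Zhu [2026] swap incomparable vertices to compare elimination orders on reducible flow graphs.

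Down-closed sets are a standard representation of partially ordered computations [Nielsen et al. 1981], and the second half of Lemma 4.3 adapts the usual invariant of worklist solvers. What this paper adds is the observation that the counters of KVT encode such a set, even across restarts of components with several entries. This lets the classical method apply directly to the WPO axioms.

## 8 Conclusion

We gave a direct proof that iteration over any WPO, with a widening that stabilizes on arbitrary sequences, ends in one post-fixpoint regardless of the schedule. The proof tracks a down-closed set and swaps incomparable steps. The counters of Kim, Venet, and Thakur implement this iteration whenever the WPO has no bypasses, a condition that can always be arranged and cannot be dropped. The result depends on the WPO only through its heads and components, so it agrees with Bourdoncle's recursive strategy whenever these coincide.
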